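# THE PRICE OF GOING BEYOND C-STATIONARITY: A COMPLEXITY DICHOTOMY FOR BOUND-CONSTRAINED PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Schwartz showed that two relaxation methods for programs with complementarity constraints lose their M-stationary limits when the subproblems are solved inexactly. They conjectured that no realistic termination criterion helps. We locate the obstruction for programs whose constraints are bounds and complementarities between variables. Consider any stationarity concept given by a closed planar set of biactive multipliers that contains the M-multipliers. For quadratic objectives, computing such a stationary point is CLS-complete, like the ordinary KKT problem, if the set contains one of the three open quadrants excluded by M-stationarity. In every other case it is PLS-complete, already for one complementarity constraint. The lower bound extends to termination criteria, at a fixed relaxation parameter and with the tolerance for the remaining variables given in binary. Hence, unless CLS = PLS, polynomially many subproblem solves that are certified only by first-order termination tests cannot guarantee any closed strengthening of C-stationarity of this kind. For smooth objectives accessed through evaluations, the corresponding statement needs no complexity assumption. The main tool is a theorem by which a partial gradient of a quadratic function can imitate any efficiently computable smooth vector field of fixed dimension, except at points that solve a PLS-complete problem.

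**Key Words:** Mathematical programs with complementarity constraints; Inexact relaxation methods; Termination criteria; C-stationarity; M-stationarity; Total search problems; CLS; PLS.

## 1 Introduction

We study mathematical programs with complementarity (or equilibrium) constraints, MPECs, of the form

$$\min f(u,a,b)\quad\text{s.t.}\quad u\in[0,1]^n,\quad a_i\le 1,\quad b_i\le 1,\quad 0\le a_i\perp b_i\ge 0\quad\forall i=1,\dots,q. \tag{1}$$

Feasibility is trivial for (1), and MPEC-LICQ holds at every feasible point. Lower bounds for this class carry over to every larger one.

A relaxation method replaces an MPEC by a sequence of nonlinear programs (NLPs), each of which is solved until some termination test is passed. Kanzow and Schwartz [17] examined the effect of this test on five such methods. Three of them concern us:

- the method of Scholtes [22], whose limits remain C-stationary for sufficiently small tolerances;
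- the nonsmooth relaxation of Kadrani, Dussault, and Benchakroun [15];
- the L-shaped relaxation of Kanzow and Schwartz [16].

For the last two, exact KKT points have M-stationary limits, whereas approximate KKT points may have limits that are not even C-stationary. M-stationarity is recovered in [17] if the iterates avoid certain small squares. That paper closes with the conjecture that no stronger test improves matters as long as a solver can realistically meet it.

Later work reaches M- or B-stationarity by asking more of the subproblems. One can strengthen approximate stationarity [5], keep the complementarity constraints in the subproblems [11], or change branches explicitly [1, 20]. Second-order conditions were already used in [22]. The topological role of C-stationarity is also well understood [14, 18], and [19] relates the loss found in [17] to Fritz John points. These results leave open whether the stronger subproblems are harder than ordinary NLPs, and which guarantees are possible with subproblems that are not.

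We answer both questions in terms of search complexity. Finding a KKT point over a box is complete for the class CLS [6, 7]. This is a subclass of the local search class PLS. The inclusion is believed to be strict and is known to be strict in the black-box model [3, 4].

M-stationarity excludes three open quadrants of biactive multipliers, with sign patterns $(-,+)$, $(-,-)$, and $(+,-)$. Our results for (1) with quadratic $f$ are as follows.

- **All concepts are classified** (Theorem 5.4). Take a closed planar multiplier set that contains the M-multipliers. The associated search problem is CLS-complete if the set contains a whole excluded quadrant. Otherwise it is PLS-complete, even for $q=1$.
- **The lower bound applies to termination criteria** (Theorem 5.3). Suppose that the limits permitted by a criterion are weakly stationary and miss at least one multiplier in each of the three quadrants. Then meeting the criterion is PLS-hard at every sufficiently late stage, with the tolerance for $u$ given in binary.
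- **Repeated solves do not help** (Corollary 5.5). Unless CLS = PLS, such a criterion cannot be met with polynomially many adaptive calls of an NLP solver that promises only its first-order termination test. For smooth objectives accessed through evaluations, this is unconditional.

With $q=1$ there are only two branches, so the hardness does not come from the number of branches. If "realistic" means "no harder than an ordinary NLP solve", the conjecture from [17] is therefore correct above C-stationarity. It fails below that level: on the class (1), a simple test lifts both [15] and [16] to C-stationarity (Theorem 6.1).

The lower bounds rest on a theorem that is not specific to MPECs (Theorem 4.3). Given an efficiently computable smooth vector field $V$ of fixed dimension, we construct a quadratic $f(x,u)$ with the following property. At every point that is nearly critical in $u$, either $\nabla_xf(x,u)\approx V(x)$, or $u$ reveals a solution of a prescribed PLS instance. The field $V$ need not be a gradient. Consequently, a closed first-order condition is PLS-hard as soon as one continuous vector field violates it everywhere.

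The closest earlier results are those of Fearnley, Goldberg, Hollender, and Savani [6, 7], see also [9], and of Hollender and Zampetakis [12]. They control where a gradient vanishes, whereas we have to prescribe its value. Testing a given point for stationarity is a different problem; see [24].

Section 2 collects definitions and known facts. The imitation theorem is proved for smooth functions in Section 3 and for quadratic functions in Section 4. Section 5 contains the dichotomy, Section 6 applies it to the methods from [15, 16], and Section 7 discusses its limits.

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $s_+:=\max\{s,0\}$, and $s_-:=(-s)_+$. All data, including tolerances, are rational and written in binary. The letter $L$ denotes a computable bound of the form $2^{\text{poly(input length)}}$, which may grow from line to line.

## 2 Preliminaries

### 2.1 Standard Nonlinear Programs

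A point $x$ of a box $\prod_j[l_j,r_j]$ is *$\eta$-critical for a vector $g$* if, for all $j$,

$$x_j>l_j\ \Longrightarrow\ g_j\le\eta,\qquad x_j<r_j\ \Longrightarrow\ g_j\ge-\eta .$$

It is $\eta$-critical for a function $\varphi$ if this holds with $g=\nabla\varphi(x)$. Thus 0-critical points are KKT points. Rescaling a box only rescales $\eta$, and we do so without comment.

A $C^1$ function on a box is *efficient* if it comes with

- a polynomial-time program that evaluates the function and its gradient to any prescribed number of bits, and
- a number $\Lambda\ge1$ bounding its values, its partial derivatives, and the Lipschitz constant of its gradient.

Consider the NLP $\min f(x)$ s.t. $g(x)\le0$, $h(x)=0$. Following [17], a point $x$ is *$\varepsilon$-stationary* if there are multipliers $\lambda,\mu$ for which the gradient of the Lagrangian has maximum norm at most $\varepsilon$ and

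$$g_i(x)\le\varepsilon,\quad \lambda_i\ge-\varepsilon,\quad|\lambda_ig_i(x)|\le\varepsilon,\quad|h_i(x)|\le\varepsilon\qquad\forall i.$$

**Definition 2.1** An *NLP solver* receives $\varepsilon\in(0,1]$ and an NLP consisting of a box and efficient functions $f,g,h$. It returns either an $\varepsilon$-stationary point with multipliers, or an infeasible point of the box that is $\varepsilon$-critical for the violation $\pi(x):=\|(g(x)_+,h(x))\|$.

The second outcome is the usual report of local infeasibility.

**Lemma 2.2** *A valid answer of an NLP solver can be computed from an $\varepsilon$-critical point of one efficient function on the box.*

**Proof:** Let $x$ be $\varepsilon$-critical for $f+\frac\rho2\pi^2$, where $\rho:=(\Lambda+1)^2/\varepsilon^3$. If $\rho\pi(x)\ge(\Lambda+1)/\varepsilon$, division by $\rho\pi(x)$ shows that $x$ is $\varepsilon$-critical for $\pi$. Otherwise $\pi(x)\le\varepsilon$ and $\rho\pi(x)^2\le\varepsilon$. Then $x$ is $\varepsilon$-stationary with $\lambda=\rho g(x)_+$, $\mu=\rho h(x)$, and suitable multipliers for the active bounds. □

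### 2.2 Programs with Complementarity Constraints

For $\mathcal K\subseteq\mathbb R^2$, let $\Gamma(\mathcal K)$ be the set of all $(a,b,\gamma,\nu)\in\mathbb R^4$ that satisfy one of the following conditions:

- $b=0$, and either $0<a<1$, $\gamma=0$ or $a=1$, $\gamma\le0$;
- $a=0$, and either $0<b<1$, $\nu=0$ or $b=1$, $\nu\le0$;
- $a=b=0$ and $(\gamma,\nu)\in\mathcal K$.

**Definition 2.3** A feasible point of (1) is *$\mathcal K$-stationary* if $u$ is 0-critical for $f(\cdot,a,b)$ and $(a_i,b_i,\partial_{a_i}f,\partial_{b_i}f)\in\Gamma(\mathcal K)$ for all $i$.

Let $O_{-+},O_{--},O_{+-}$ be the open quadrants with the indicated signs of $(\gamma,\nu)$. We call them the *excluded quadrants*. The usual notions of M-, C-, A-, and weak stationarity [8, 17, 21] correspond to

$$\mathcal K_M:=\mathbb R^2\setminus(O_{-+}\cup O_{--}\cup O_{+-}),\quad \mathcal K_C:=\mathcal K_M\cup O_{--},\quad \mathcal K_A:=\mathbb R^2\setminus O_{--},\quad \mathcal K_W:=\mathbb R^2 .$$

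Strong stationarity corresponds to $\mathbb R^2_+$.

A *stationarity concept* is a closed set $\mathcal K\supseteq\mathcal K_M$; it need not be a cone. These are exactly the sets for which $\Gamma(\mathcal K)$ is closed and contains $\Gamma(\mathbb R^2_+)$. They describe the conditions of this form that hold at all local minimizers and are preserved under limits.

### 2.3 Search Problems

One search problem *reduces* to another if polynomial-time maps take instances forward and rational solutions backward. A problem is *hard* for a class if a complete problem reduces to it. We call it *complete* if it also reduces to a problem in the class. This convention spares us any assumption on how membership in $\mathcal K$ is decided.

An instance of ITER is a Boolean circuit computing a map $S:\{1,\dots,N\}\to\{1,\dots,N\}$ with $S(v)\ge v$ for all $v$ and $S(1)>1$. A node $v$ is *active* if $S(v)>v$. A solution is an active node whose successor is not active.

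The following facts are known. Here PPAD is the class of Brouwer fixed point problems.

**Theorem 2.4**

(a) *ITER is PLS-complete; see [6].*

(b) *Finding an $\eta$-critical point, $\eta>0$, of an efficient function on a box reduces to a problem in* CLS = PPAD ∩ PLS *[6]. The reduction to PPAD, through the projected gradient map, only evaluates the function and its gradient.*

(c) *Finding a 0-critical point of a quadratic function on $[0,1]^n$ is CLS-complete [7].*

(d) *PPAD is closed under polynomial-time Turing reductions. Relative to some oracle, ITER has no such reduction to a problem in PPAD [4]; see also [3].*

We also need a standard property of linear inequalities.

**Lemma 2.5** *For a rational system $Az\le c$ there is a bound $L$, depending only on its encoding length, with the following property. If $z$ violates each inequality by at most $\eta<1/L$, then the system has a solution within distance $L\eta$ of $z$.*

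**Proof:** If the system were infeasible, there would be a basic Farkas certificate $y\ge0$ with $y^TA=0$, $y^Tc=-1$, and $\|y\|_1\le L$. This gives $0\le-1+L\eta$, which is false. The distance estimate is Hoffman's bound in the form [23, Theorem 10.5]. □

## 3 The Imitation of Vector Fields

Fix an instance $S$ of ITER. We first draw it in the plane, using a simplified form of the labyrinth from [6].

For integers $i,j$, put $P(i,j):=1$ in the following two cases, and $P(i,j):=0$ otherwise:

- (column of $v$) $v$ is active, $i=2v$, and $2\le j\le 2v$;
- (row of $v$) $v$ is active, $j=2v$, $2v\le i\le 2S(v)$, and $i\ne 2w+1$ for every active $w>v$.

Let $B(s):=1-3s^2+2|s|^3$ for $|s|\le1$ and $B(s):=0$ elsewhere. This function has a Lipschitz derivative, decreases on $[0,1]$, and satisfies $B(s)+B(1-s)=1$ there. On $U:=[2,2N+1]^2$ define

$$\chi(p):=\sum_{i,j}P(i,j)B(p_1-i)B(p_2-j)\in[0,1],\qquad\psi(p):=(p_1+p_2)\chi(p).$$

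Evaluating these functions requires a bounded number of values of $S$. Note that $\chi(p)=0$ if a coordinate of $p$ equals $2N+1$.

A cell $[i,i+1]\times[j,j+1]$ is *terminal* if $(i,j)=(2S(v),2v)$ for a solution $v$. Any point of a terminal cell yields a solution in polynomial time.

**Lemma 3.1** *On every cell in $U$ that is not terminal, $\max\{\partial_1\psi,\partial_2\psi\}\ge\chi$.*

**Proof:** Say that a cell has a horizontal drop if $P$ passes from 1 to 0 along one of its horizontal edges, read from left to right. Define vertical drops likewise, reading upwards. Without a horizontal drop we have $\partial_1\chi\ge0$, and hence $\partial_1\psi\ge\chi$, on the cell. The same argument applies vertically. It therefore suffices to show that a cell with both kinds of drop is terminal.

Let $(i,j)$ be the lower left corner of such a cell. A vertical drop can only start in a row, since the top of each column belongs to a row. Hence $j=2v$ with $v$ active.

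Next, $i\ne2w$ for all active $w>v$. Otherwise $P(i,j+1)=1$ and $P(i+1,j)=0$, which leaves no vertical drop. It follows that $P(i,j+1)=0$, so the horizontal drop lies on the lower edge.

Thus $(i,j)$ belongs to the row of $v$ and $(i+1,j)$ does not. By the preceding paragraph, $(i+1,j)$ is not one of the points removed from that row. Therefore $i=2S(v)$, and $S(v)$ is not active. □

The next function is periodic in $\theta$. Nevertheless, it decreases in $\theta$ at all points that are critical in $p$ and do not solve ITER. Periodic PLS-hard landscapes also occur in [12]; what we need in addition is the sign of this one derivative.

**Lemma 3.2** *There is a $C^1$ function $E:\mathbb R\times U\to\mathbb R$, 3-periodic in $\theta$, efficient on $[0,3]\times U$, and bounded by $\bar E:=100N$, with the following property. If $p$ lies in no terminal cell and is $\eta_0$-critical for $E(\theta,\cdot)$, where $\eta_0:=(125N)^{-2}$, then*

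$$\partial_\theta E(\theta,p)\le-1 .$$

**Proof:** Let $r(p):=p_1+p_2-4\in[0,4N]$ and

$$E_0:=0,\qquad E_1:=12r,\qquad E_2:=6-12\psi,\qquad E_3:=6 .$$

For $\theta\in[j,j+1]$ with $j\in\{0,1,2\}$, put $s:=1-B(\theta-j)$ and

$$E(\theta,p):=(1-s)E_j(p)+sE_{j+1}(p)-2\theta .$$

Then $E(0,\cdot)=E(3,\cdot)=0$, and $\partial_\theta E=-2$ at integer $\theta$. The periodic extension therefore has a Lipschitz gradient. It is efficient and bounded by $\bar E$. Moreover,

$$\partial_\theta E=s'\,(E_{j+1}-E_j)-2,\qquad 0\le s'\le6\min\{\sqrt s,\sqrt{1-s}\}.$$

We show that $s'(E_{j+1}-E_j)\le1$ at the points in question.

*Case 1: $j=0$.* If $r(p)=0$, there is nothing to prove. Otherwise some coordinate of $p$ exceeds its lower bound, so $12s\le\eta_0$. Hence $12s'r\le288N\sqrt{\eta_0/12}\le1$.

*Case 2: $j=1$.* If $r(p)\le\frac12$, then $P(2,2)=1$ gives $\chi(p)\ge\frac14$ and $\psi(p)\ge1$. Thus $\psi+r\ge\frac12$ on all of $U$, which means $E_2\le E_1$.

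*Case 3: $j=2$.* If $\chi(p)=0$, there is nothing to prove. Otherwise both coordinates of $p$ are below their upper bound, and criticality together with Lemma 3.1 gives $12(1-s)\chi\le\eta_0$. Since $\psi\le6N\sqrt\chi$, we obtain $12s'\psi\le432N\sqrt{\eta_0/12}\le1$. □

We now use $E$ with small amplitude and high frequency, much as oscillations are used in convex integration [10]. It drives an auxiliary variable $\xi$ towards $V(x)$ while hardly affecting the derivative in $x$. From now on, $X:=[-2,2]^d$.

**Theorem 3.3** *Let $V:X\to\mathbb R^d$ have efficient components, let $\delta\in(0,1]$, and let $S$ be an instance of ITER. In polynomial time one can construct a box $Y\subset\mathbb R^{3d}$, an efficient function $\varphi$ on $X\times Y$, and $\eta_1>0$ with the following property. If $x\in X$ and $u\in Y$ is $\eta_1$-critical for $\varphi(x,\cdot)$, then $u$ yields a solution of $S$ or*

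$$\|\nabla_x\varphi(x,u)-V(x)\|_\infty\le2\delta .$$

*The construction uses $S$ only through evaluations.*

**Proof:** Let $u=(\xi,p^1,\dots,p^d)\in Y:=[-\Lambda,\Lambda]^d\times U^d$ and write $\Delta_i:=\xi_i-V_i(x)$. Put

$$\zeta:=\frac{\delta}{4d\Lambda^2\bar E},\qquad\omega:=\frac5{\zeta\delta^2},\qquad\eta_1:=\eta_0\zeta\delta^2,$$

and define

$$\varphi(x,u):=\xi^Tx+\zeta\sum_{i=1}^d\Big[(\Delta_i)_+^2\,E(-\omega\xi_i,p^i)+(\Delta_i)_-^2\,E(\omega\xi_i,p^i)\Big].$$

This function is efficient. Since $|\Delta_i|\le2\Lambda$, we have everywhere

$$\|\nabla_x\varphi-\xi\|_\infty\le d\,\zeta\cdot4\Lambda\cdot\bar E\cdot\Lambda=\delta. \tag{2}$$

Let $u$ be $\eta_1$-critical, and suppose that no $p^i$ lies in a terminal cell. By (2), it suffices to show that $|\Delta_i|\le\delta$ for all $i$.

Assume that $\Delta_i>\delta$. Then $\nabla_{p^i}\varphi=\zeta\Delta_i^2\nabla_pE(-\omega\xi_i,p^i)$, so $p^i$ is $\eta_0$-critical for $E(-\omega\xi_i,\cdot)$. Lemma 3.2 gives

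$$\partial_{\xi_i}\varphi=x_i+2\zeta\Delta_iE-\zeta\omega\Delta_i^2\,\partial_\theta E\ \ge\ -2-1+5>\eta_1 .$$

But $\xi_i>V_i(x)\ge-\Lambda$, which contradicts criticality. In the same way, $\Delta_i<-\delta$ gives $\partial_{\xi_i}\varphi\le-2$ and $\xi_i<\Lambda$, again a contradiction. □

## 4 The Passage to Quadratic Objectives

It is known from [7] that quadratic programs can simulate backpropagation in piecewise linear circuits, and that the false derivatives produced at kinks are the main obstacle. We use this idea, as well as the shifted grids and bit extraction of that paper. To control the whole gradient, we combine them with the folding approximation of the square from [25].

A *network* with input $z\in[0,1]^d$ is a list of gates

$$y_j=\ell_j(z,y_1,\dots,y_{j-1})_+\qquad\forall j=1,\dots,m,$$

where the $\ell_j$ are rational affine functions. A *signal* is a rational affine function of $(z,y)$. A *selection* at $z$ is a vector $\sigma\in[0,1]^m$ with $\sigma_j=1$ if $\ell_j>0$ and $\sigma_j=0$ if $\ell_j<0$.

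A selection defines *formal gradients* of all signals by linearity. Here $Dz_i$ is the $i$-th unit vector, constants have formal gradient zero, and $Dy_j:=\sigma_jD\ell_j$; cf. [2]. We extend $D$ to polynomials in signals by the product rule. Values and formal gradients of signals are bounded by $L$.

**Lemma 4.1** *Let $d$ be fixed. Given an efficient function $\varphi$ on $[0,1]^d$ and $\delta>0$, one can compute in polynomial time a network and a signal $F$ such that $\|DF-\nabla\varphi(z)\|_\infty\le\delta$ for all $z$ and all selections at $z$.*

**Proof:** We use the abbreviations $|s|=2s_+-s$ and $\operatorname{cl}(s):=s_+-(s-1)_+$. For every selection, $D|s|=\tau Ds$ with $|\tau|\le1$ and $\tau|s|=s$. Also $\|D\operatorname{cl}(s)\|\le\|Ds\|$, and $D\operatorname{cl}(s)=0$ if $s\notin[0,1]$.

*Step 1: Products.* For a signal $s$ with $|s|\le1$, put

$$s_0:=s,\qquad s_{j+1}:=|s_j|-2^{-j-1}. \tag{3}$$

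Then $|s_j|\le2^{-j}$, $\|Ds_j\|\le\|Ds\|$, and

$$s_j^2-s_{j+1}^2=2^{-j}s_{j+1}+4^{-j-1},\qquad 2s_jDs_j-2s_{j+1}Ds_{j+1}=2^{-j}Ds_{j+1}.$$

Hence the signal $T:=\sum_{j<J}(2^{-j}s_{j+1}+4^{-j-1})$ satisfies

$$T=s^2-s_J^2,\qquad DT=2sDs-2s_JDs_J .$$

Both errors decay exponentially in $J$, uniformly over all selections. Scaling and the identity $4s\tilde s=(s+\tilde s)^2-(s-\tilde s)^2$ extend this to products. Therefore any fixed polynomial in signals can be approximated by a signal, in value and formal gradient, to accuracy $\delta/2$ with polynomially many further gates. It remains to find such a polynomial $\Pi$ with $\|D\Pi-\nabla\varphi\|_\infty\le\delta/2$.

*Step 2: Weights.* Let $h=2^{-k}$. Applying (3) to $s=z_i$ gives $|s_{k+1}|/h=\operatorname{dist}(z_i/h,\mathbb Z+\frac12)$. Put

$$\vartheta_i^0:=\operatorname{cl}\big(4|s_{k+1}|/h-\tfrac12\big),\qquad\vartheta_i^1:=1-\vartheta_i^0,\qquad\Theta^e:=\prod_{i=1}^d\vartheta_i^{e_i}\quad(e\in\{0,1\}^d).$$

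Then $\Theta^e\ge0$, $\sum_e\Theta^e=1$, $\sum_eD\Theta^e=0$, and $\|D\Theta^e\|=O(1/h)$.

Call $e$ *valid* at $z$ if each $z_i/h-e_i/2$ is within $\frac38$ of an integer $n_i$. In this case $z^e:=h(n+e/2)$ lies in $[0,1]^d$. If $e$ is not valid, one factor of $\Theta^e$ vanishes together with its formal gradient, so $\Theta^e=0$ and $D\Theta^e=0$.

*Step 3: Local models.* Starting from $r:=z_i/h-e_i/2$, compute

$$\beta_l:=\operatorname{cl}\big(8(r-2^l)+\tfrac92\big),\qquad r:=r-2^l\beta_l\qquad(l=k,\dots,0).$$

For valid $e$, every argument of $\operatorname{cl}$ is at least $\frac32$ or at most $-\frac12$. The $\beta_l$ are then the binary digits of $n_i$, and $D\beta_l=0$.

The operations $1-\beta$ and $(\beta+\beta'-1)_+$ simulate any Boolean circuit and preserve zero formal gradients. We apply them to the program for $\varphi$. This produces signals $z^e,v^e,g^e$ which, for valid $e$, have zero formal gradients and satisfy

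$$|v^e-\varphi(z^e)|\le h^2,\qquad\|g^e-\nabla\varphi(z^e)\|\le h .$$

Let $A^e:=v^e+(g^e)^T(z-z^e)$ and $\Pi:=\sum_e\Theta^eA^e$. Then

$$D\Pi-\nabla\varphi(z)=\sum_{e\text{ valid}}\Big[\Theta^e\big(g^e-\nabla\varphi(z)\big)+\big(A^e-\varphi(z)\big)D\Theta^e\Big].$$

For valid $e$ we have $g^e-\nabla\varphi(z)=O(\Lambda h)$ and $A^e-\varphi(z)=O(\Lambda h^2)$, with constants depending only on $d$. The sum is therefore $O(\Lambda h)$, and a polynomially bounded $k$ suffices. □

The next step uses the penalty term $y^Tw$, whose connection with C-stationarity is known from [13].

**Proposition 4.2** *Let $d$ be fixed. Given an efficient function $\varphi$ on $[0,1]^d$ and $\delta>0$, one can compute in polynomial time a quadratic function $Q(z,y,w)$, a box for $(y,w)$, and $\eta>0$ such that*

$$\|\nabla_zQ(z,y,w)-\nabla\varphi(z)\|_\infty\le\delta$$

*whenever $z\in[0,1]^d$ and $(y,w)$ is $\eta$-critical for $Q(z,\cdot,\cdot)$.*

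**Proof:** Take the signal $F=c_1^Tz+c_2^Ty+\text{const}$ from Lemma 4.1 with accuracy $\delta/2$. For $\kappa\in(0,1)$ define

$$W_j(z,y):=\kappa^j\big(y_j-\ell_j(z,y)\big),\qquad\text{so that}\quad W=My+Rz+r .$$

Here $M=J(I-A)$, where $J=\operatorname{diag}(\kappa^j)$ and $A$ is strictly lower triangular. The entries of $J^{1/2}AJ^{-1/2}$ are $\kappa^{(j-l)/2}A_{jl}$. Hence some $\kappa\ge1/L$ makes the norm of this matrix at most $\frac12$, and then

$$y^TMy\ge\|y\|^2/L\qquad\forall y. \tag{4}$$

*Step 1: An exact system.* Suppose that $z\in[0,1]^d$, that $\gamma=c_2-M^T\nu$, and that each $j$ satisfies one of the conditions

- (i) $y_j\ge0$, $W_j=0$, $\gamma_j=0$;
- (ii) $y_j=0$, $W_j\ge0$, $\nu_j=0$;
- (iii) $y_j=W_j=0$, $\gamma_j\ge0$, $\nu_j\ge0$;
- (iv) $y_j=W_j=0$, $\gamma_j\le0$, $\nu_j\le0$.

Then $y$ is the vector of gate values at $z$. We have the identity of affine functions

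$$F=(c_1-R^T\nu)^Tz+\gamma^Ty+\nu^TW+\text{const},$$

and

$$D(\gamma_jy_j+\nu_jW_j)=\big(\sigma_j\gamma_j-(1-\sigma_j)\kappa^j\nu_j\big)D\ell_j .$$

The last expression vanishes for $\sigma_j=1$ in (i), for $\sigma_j=0$ in (ii), and for some $\sigma_j\in[0,1]$ in (iii) and (iv). These choices form a selection with $DF=c_1-R^T\nu$. Consequently,

$$\|c_1-R^T\nu-\nabla\varphi(z)\|_\infty\le\delta/2. \tag{5}$$

*Step 2: The quadratic function.* For $(y,w)\in[0,T]^{2m}$ let

$$Q:=F+\frac\rho2\|W-w\|^2+\rho\,y^Tw,\qquad\eta:=1/\rho,$$

where $T\ge1$ and $\rho\ge2mT$ are chosen below. The bounds $L$ in the rest of the proof do not depend on $T$ or $\rho$. With $\nu:=-\rho(W-w)$ and $\gamma:=c_2-M^T\nu$, we have

$$\nabla_zQ=c_1-R^T\nu,\qquad\nabla_yQ=\gamma+\rho w,\qquad\nabla_wQ=\nu+\rho y .$$

Let $(y,w)$ be $\eta$-critical and put $v:=My-w$. Then

$$1\ge y^T\nabla_yQ+w^T\nabla_wQ=c_2^Ty+\rho\big((v+Rz+r)^Tv+2y^Tw\big),$$

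and so $\|v\|^2+y^Tw\le L(1+\|y\|)$. Since $y^TMy=y^Tv+y^Tw$, inequality (4) gives $\|y\|^2\le L(1+\|y\|)^{3/2}$. Thus $\|y\|,\|w\|\le L$. We fix $T$ above this bound, so that no upper bound is active.

*Step 3: Rounding.* For each $j$, criticality now gives the following:

- if $y_j>0=w_j$, then $|\gamma_j|\le\eta$;
- if $y_j=0<w_j$, then $|\nu_j|\le\eta$;
- if $y_j=w_j=0$, then $\gamma_j,\nu_j\ge-\eta$;
- if $y_j,w_j>0$, then $\gamma_j\le\eta-\rho w_j$ and $\nu_j\le\eta-\rho y_j$.

In all four cases, $\gamma_j\nu_j\ge-\eta(|\gamma_j|+|\nu_j|)$. Hence

$$\nu^TM^T\nu=\nu^T(c_2-\gamma)\le L(1+\|\nu\|),$$

and (4) yields $\|\nu\|,\|\gamma\|\le L$. It follows that $\|W-w\|\le L/\rho$, and that $y_j,w_j\le L/\rho$ in the fourth case.

The vector $(z,y,\gamma,\nu)$ therefore satisfies one of the linear systems from Step 1 up to an error $L/\rho$. These systems have polynomial encoding length and do not involve $\rho$. For $\rho$ above some bound $L$, Lemma 2.5 provides an exact solution within distance $L/\rho$. Applying (5) there and using the Lipschitz continuity of $\nabla\varphi$, we obtain

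$$\|\nabla_zQ-\nabla\varphi(z)\|_\infty\le\delta/2+L/\rho .$$

A value of $\rho$ with polynomially many bits completes the proof. □

We can now state the imitation theorem for quadratic functions.

**Theorem 4.3** *Let $d$ be fixed. Let $V:X\to\mathbb R^d$ have efficient components, let $\delta\in(0,1]$, and let $S$ be an instance of ITER. In polynomial time one can compute a quadratic function $f$ on $X\times[0,1]^n$ and $\eta>0$ with the following property. If $x\in X$ and $u$ is $\eta$-critical for $f(x,\cdot)$, then $u$ yields a solution of $S$ or*

$$\|\nabla_xf(x,u)-V(x)\|_\infty\le\delta .$$

**Proof:** Apply Theorem 3.3 with $\delta/3$. The resulting $\varphi$ has $4d$ variables $z=(x,\xi,p)$. Apply Proposition 4.2 to $\varphi$ with accuracy $\min\{\delta/3,\eta_1/2\}$, and decrease $\eta$ to at most $\eta_1/2$. Let $f:=Q$ and $u:=(\xi,p,y,w)$.

If $u$ is $\eta$-critical for $f(x,\cdot)$, then $(\xi,p)$ is $\eta_1$-critical for $\varphi(x,\cdot)$, and $\|\nabla_xf-\nabla_x\varphi\|_\infty\le\delta/3$. The assertion follows from Theorem 3.3. □

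**Corollary 4.4** *Let $\Gamma\subseteq X\times\mathbb R^d$ be closed, and suppose that the graph of some continuous map $V:X\to\mathbb R^d$ does not meet $\Gamma$. Then there is a $\delta>0$ for which the following problem is PLS-hard. Given a quadratic $f$ on $X\times[0,1]^n$ and $\eta>0$, find $(x,u)$ such that $u$ is $\eta$-critical for $f(x,\cdot)$ and*

$$\operatorname{dist}_\infty\big((x,\nabla_xf(x,u)),\Gamma\big)\le\delta .$$

**Proof:** The graph of $V$ is compact, so its distance from $\Gamma$ is at least $4\delta$ for some rational $\delta\in(0,1]$. Choose a polynomial map with rational coefficients within $\delta$ of $V$, and apply Theorem 4.3 to this map. At a solution $(x,u)$ of the stated problem, the gradient estimate of that theorem cannot hold. Hence $u$ yields a solution of ITER. □

With Theorem 3.3 in place of Theorem 4.3, the same proof gives efficient functions of $4d$ variables and a reduction that only evaluates $S$.

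## 5 The Dichotomy

We first describe relaxation methods and their termination tests by the points they accept. It suffices to do this for $q=1$.

**Definition 5.1** A *termination rule* is a sequence of sets $\Gamma_k\subseteq[-2,2]^2\times\mathbb R^2$. It *accepts* $(u,a,b)$ at stage $k$ with tolerance $\eta$ if $u$ is $\eta$-critical for $f(\cdot,a,b)$ and $(a,b,\partial_af,\partial_bf)\in\Gamma_k$. Its *limit set* and its *multiplier set* are

$$\Gamma_\infty:=\bigcap_{l}\ \overline{\bigcup_{k\ge l}\Gamma_k},\qquad\mathcal K_\infty:=\{(\gamma,\nu)\mid(0,0,\gamma,\nu)\in\Gamma_\infty\}.$$

The rule is *consistent* if $\Gamma_\infty\subseteq\Gamma(\mathcal K_W)$.

For a relaxation with parameters $t_k$ and $\varepsilon_k$, the set $\Gamma_k$ consists of those quadruples for which multipliers exist that pass the test in the variables $(a,b)$. Slack variables, liftings, and penalty terms for the pair are eliminated in the same way. We impose no regularity on the sets $\Gamma_k$ and no rate of convergence.

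The following lemma shows that an ordinary convergence theorem bounds $\Gamma_\infty$.

**Lemma 5.2** *Suppose that, for every $f\in C^\infty$, all limits of points accepted with tolerance zero at stages tending to infinity are $\mathcal K$-stationary. Then $\Gamma_\infty\subseteq\Gamma(\mathcal K)$.*

**Proof:** Let $(a^j,b^j,g^j)\in\Gamma_{k_j}$ converge to $(a^*,b^*,g^*)$, where $k_j\to\infty$. After passing to a subsequence, $\|g^j-g^*\|\le2^{-j^2}$. Take $\vartheta\in C^\infty$ with support in $(\frac34,\frac54)$ and equal to one near 1. Put

$$f(u,a,b):=(a,b)\cdot\Big(g^*+\sum_{j\ge1}\vartheta(2^ju)(g^j-g^*)\Big).$$

This function is smooth. The points $(2^{-j},a^j,b^j)$ are accepted with tolerance zero, and $\nabla_{(a,b)}f=g^*$ at their limit. □

The following is our main lower bound.

**Theorem 5.3** *Consider a consistent termination rule whose multiplier set contains none of the three excluded quadrants entirely. Then there is a $k_0$ for which the following problem is PLS-hard. Given (1) with $q=1$ and quadratic $f$, and given $\eta>0$, find a point that is accepted with tolerance $\eta$ at some stage $k\ge k_0$.*

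**Proof:** Choose $g^1\in O_{-+}$, $g^2\in O_{--}$, and $g^3\in O_{+-}$ outside $\mathcal K_\infty$. For $v\in[-2,2]$, let $c(v):=v^3-v$. Let $(\gamma(v),\nu(v))$ be the piecewise linear path that equals $g^1$ on $[-2,-1]$, passes through $g^2$ at $v=0$, and equals $g^3$ on $[1,2]$.

We claim that the compact set

$$Z:=\{(a,b,\gamma(v),\nu(v))\mid(a,b,v)\in[-2,2]^3,\ a-b=c(v)\}$$

does not meet $\Gamma_\infty$. By consistency, a common point would have $a=c(v)_+$ and $b=c(v)_-$. The values $v=-1,0,1$ give $a=b=0$ and are excluded by the choice of $g^1,g^2,g^3$. The remaining values violate weak stationarity:

| Range of $v$ | Position | Derivative |
|---|---|---|
| $[-2,-1)$ | $b>0$ | $\nu>0$ |
| $(-1,0)$ | $0<a<1$ | $\gamma<0$ |
| $(0,1)$ | $0<b<1$ | $\nu<0$ |
| $(1,2]$ | $a>0$ | $\gamma>0$ |

This proves the claim. By compactness, there is a $k_0$ such that $Z$ does not meet the closure $\Gamma'$ of $\bigcup_{k\ge k_0}\Gamma_k$.

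Now let $x=(a,b,v)\in X=[-2,2]^3$ and define the closed set

$$\Gamma:=\{(a,b,v,\gamma,\nu,g)\mid(a,b,\gamma,\nu)\in\Gamma',\ v\in[-2,2]\text{ is 0-critical for }g\}.$$

Consider the vector field

$$V(a,b,v):=\big(\gamma(v),\ \nu(v),\ c(v)-a+b\big).$$

Its third component is at least 2 for $v=2$ and at most $-2$ for $v=-2$. Thus $v$ is 0-critical for this component only if $a-b=c(v)$. Hence the graph of $V$ does not meet $\Gamma$, and Corollary 4.4 applies.

Regard $(v,u)$ as the box variables of (1), and take $\eta\le\delta$. Every point accepted at a stage $k\ge k_0$ then solves the problem in Corollary 4.4. □

Two comments are in order. First, $k_0$ depends only on the rule. The hardness therefore holds at every fixed stage $k\ge k_0$, and it is not caused by a vanishing relaxation parameter.

Second, the box variables may be tested by $\varepsilon$-stationarity instead of $\eta$-criticality. Moving each box variable that lies within $\sqrt\varepsilon$ of a bound onto that bound gives an $L\sqrt\varepsilon$-critical point and changes $\nabla f$ by at most $L\sqrt\varepsilon$. For a suitable $\varepsilon\ge1/L$, the margin $\delta$ in Corollary 4.4 absorbs this change.

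We now classify all stationarity concepts.

**Theorem 5.4** *Let $\mathcal K\supseteq\mathcal K_M$ be closed. Consider the problem of finding a $\mathcal K$-stationary point of (1) for quadratic $f$, with $n$ and $q$ part of the input.*

(a) *If $\mathcal K$ contains one of the excluded quadrants, the problem is CLS-complete. It can be solved by finding one KKT point of a box-constrained quadratic program and solving at most one linear program.*

(b) *Otherwise, the problem is PLS-complete.*

*Both statements remain true under the restriction $q=1$.*

**Proof:** We begin with a rounding observation. Let $\mathcal K'$ be $\mathcal K_M$ or $\mathcal K_C$. Then $\Gamma(\mathcal K')$ is a finite union of rational polyhedra. Suppose that $u$ is $\eta$-critical and that each quadruple $(a_i,b_i,\partial_{a_i}f,\partial_{b_i}f)$ is within $\eta$ of $\Gamma(\mathcal K')$. Choose a nearby polyhedron for each pair, and for each $u_j$ the appropriate case of the KKT conditions. Since $\nabla f$ is affine, these choices form a linear system in $(u,a,b)$. By Lemma 2.5 it is feasible if $\eta<1/L$. One linear program then yields a $\mathcal K'$-stationary point.

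(a) Hardness follows from Theorem 2.4(c) by letting $f$ depend on $u$ alone.

If $O_{+-}\subseteq\mathcal K$, fix $b=0$ and take a KKT point of $f$ over $(u,a)\in[0,1]^{n+q}$. Its biactive multipliers satisfy $\gamma_i\ge0$, so it is $\mathcal K$-stationary. The case $O_{-+}\subseteq\mathcal K$ is symmetric.

If $O_{--}\subseteq\mathcal K$, take a KKT point of $f+\rho\,a^Tb$ over $[0,1]^{n+2q}$. For a pair with $a_ib_i=0$, the quadruple lies in $\Gamma(\mathbb R^2_+)$. If $a_i,b_i>0$, then

$$\partial_{a_i}f\le-\rho b_i,\qquad\partial_{b_i}f\le-\rho a_i .$$

Both derivatives are then negative, and $a_i,b_i\le L/\rho$. For a sufficiently large $\rho$ of polynomial length, rounding gives a C-stationary point. This point is $\mathcal K$-stationary.

(b) Hardness follows from Theorem 5.3, applied to the constant rule $\Gamma_k:=\Gamma(\mathcal K)$.

For the upper bound, minimize $f$ by local search over the feasible points whose coordinates are multiples of $h=2^{-l}$. The neighbors of a point are the feasible points obtained by changing one coordinate by $\pm h$. This is a PLS problem. At a local optimum, the derivative along each feasible coordinate direction is at least $-Lh$. Hence $u$ is $Lh$-critical, and all quadruples are within $Lh$ of $\Gamma(\mathcal K_M)$. For a polynomially bounded $l$, rounding gives an M-stationary point, which is $\mathcal K$-stationary. □

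Thus, if CLS ≠ PLS, exactly three concepts are minimal among those in CLS. One is C-stationarity. The other two are obtained by fixing a branch in advance. Among concepts that treat $a$ and $b$ symmetrically, the minimal ones are C- and A-stationarity. Removing an arbitrarily small open disc inside $O_{--}$ from $\mathcal K_C$ already makes the problem PLS-complete.

A method need not pass its test in a single solve. It may update parameters, add variables, or choose branches on the basis of earlier answers. We therefore call a deterministic polynomial-time algorithm a *solver-based method* if it may call an NLP solver in the sense of Definition 2.1 at unit cost, and if it succeeds for all valid answers of the solver.

**Corollary 5.5** *Let the rule and $k_0$ be as in Theorem 5.3, and let $q=1$. Consider the task of finding a point accepted with a given tolerance $\eta>0$ at a stage $k\ge k_0$.*

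(a) *If a solver-based method performs this task for all quadratic $f$, then* CLS = PLS.

(b) *Let $n=10$, and suppose that $f$ is available only through a bound $\Lambda$ as in Section 2.1 and evaluations of $f$ and $\nabla f$. The programs that define the subproblems may also use these evaluations. Then no solver-based method performs the task in time polynomial in the encoding length of $\Lambda$ and $\eta$.*

**Proof:** By Lemma 2.2 and Theorem 2.4(b), each solver call can be answered by a call of a PPAD problem.

(a) Theorem 5.3 now gives a Turing reduction from ITER to PPAD. Theorem 2.4(d) implies PLS ⊆ PPAD, and hence CLS = PLS.

(b) Use the version of Corollary 4.4 that rests on Theorem 3.3. It produces an objective in $4\cdot3=12$ variables, two of which are $a$ and $b$, and it only evaluates $S$. The resulting Turing reduction from ITER to PPAD would work relative to every oracle. This contradicts Theorem 2.4(d). □

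The last argument follows the pattern of [12, Corollary 1].

## 6 The Nonsmooth and the L-Shaped Relaxation

We return to the two methods that motivated the conjecture. For $t\in(0,1)$, write $\alpha:=a-t$ and $\beta:=b-t$. The method from [15] replaces a complementarity constraint by

$$a,b\ge-t,\qquad\Phi:=\alpha\beta\le0 .$$

The method from [16] uses $a,b\ge0$ and $\Phi\le0$, where

$$\Phi:=\begin{cases}\alpha\beta&\text{if }\alpha+\beta\ge0,\\-\frac12(\alpha^2+\beta^2)&\text{otherwise.}\end{cases}$$

Let $\lambda$ denote the multiplier of $\Phi\le0$, and let $t_k\downarrow0$ and $0<\varepsilon_k=o(t_k)$.

Under MPEC-LICQ, the following is known for both methods from [17, Theorems 6.1–6.3, 7.1, and 7.3].

- Limits of $\varepsilon_k$-stationary points are weakly stationary.
- Limits of exact KKT points are M-stationary.
- Limits of $\varepsilon_k$-stationary points are M-stationary if the iterates also satisfy condition (13), respectively (18), of [17] for a fixed $c>0$. These conditions forbid certain subsets of the square $|\alpha|,|\beta|<ct_k$.

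By Lemma 5.2, the three corresponding rules are consistent, and the last two satisfy $\mathcal K_\infty\subseteq\mathcal K_M$.

**Theorem 6.1** *The following statements hold for these two relaxations of (1).*

(a) *For every sufficiently large fixed $k$, finding an exact KKT point of the $k$-th subproblem is PLS-hard for quadratic $f$ and $q=1$. So is finding an $\varepsilon$-stationary point that satisfies (13), respectively (18), of [17], where $\varepsilon\le\varepsilon_k$ is part of the input.*

(b) *Plain $\varepsilon_k$-stationarity has the multiplier set $\mathbb R^2$ for the method from [15]. For the method from [16], it has the multiplier set $\mathbb R^2_+\cup\{(\gamma,\nu)\mid\gamma+\nu\le0\}$.*

(c) *Add to $\varepsilon_k$-stationarity the requirement that $\lambda=0$ whenever $\Phi<0$. Then $\mathcal K_\infty\subseteq\mathcal K_C$ for both methods. For every efficient $f$ and every $q$, this test can be met by finding one $\varepsilon_k$-critical point of an efficient function on a box.*

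**Proof:** Part (a) follows from Theorem 5.3 and the comments after it.

For the inclusions in (b) and (c), consider accepted quadruples that converge to $(0,0,\gamma,\nu)$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\max\{|\alpha|,|\beta|\}\ge t_k/2$ throughout.* The conditions from [17] hold with $c=\frac12$, so $(\gamma,\nu)\in\mathcal K_M$.

*Case 2: $|\alpha|,|\beta|<t_k/2$ throughout.* The multipliers of the bounds on $a$ and $b$ are $O(\varepsilon_k/t_k)$. Hence $(\gamma,\nu)=-\lim\lambda_+\nabla\Phi$. For the L-shaped relaxation, the components of $\nabla\Phi$ add up to $|\alpha+\beta|$, which gives $\gamma+\nu\le0$. Under the test in (c), $\lambda\ne0$ implies $\nabla\Phi=(\beta,\alpha)$ and $\alpha\beta\ge0$ for both methods, which gives $\gamma\nu\ge0$.

For the reverse inclusions in (b), take $(\alpha,\beta):=-(\nu,\gamma)/\lambda$ with $\lambda$ sufficiently large at each stage. Then $(\gamma,\nu)+\lambda\nabla\Phi=0$ and $|\lambda\Phi|=|\gamma\nu|/\lambda\le\varepsilon_k$. This works for all $(\gamma,\nu)$ in the method from [15], and for $\gamma+\nu\le0$ in the method from [16]. In the latter method, the multipliers in $\mathbb R^2_+$ are attained at $a=b=0$.

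It remains to meet the test in (c). Assume without loss of generality that $\varepsilon_k\le1$, and let $\rho:=(\Lambda+1)^4/\varepsilon_k^3$. Take an $\varepsilon_k$-critical point of

$$f+\frac\rho2\sum_{i=1}^q(\Phi_i)_+^2$$

on the box formed by the remaining constraints, and set $\lambda_i:=\rho(\Phi_i)_+$.

If $\lambda_i>0$, then $\alpha_i$ and $\beta_i$ are nonzero and have the same sign. Moving $a_i$ or $b_i$ towards $t_k$ is feasible in the box, so criticality gives $\lambda_i|\alpha_i|,\lambda_i|\beta_i|\le\Lambda+1$. Therefore

$$\lambda_i^3/\rho=\lambda_i^2\Phi_i\le(\Lambda+1)^2 .$$

By the choice of $\rho$, we get $\Phi_i=\lambda_i/\rho\le\varepsilon_k$ and $\lambda_i\Phi_i=\lambda_i^2/\rho\le\varepsilon_k$. The point is thus $\varepsilon_k$-stationary, and $\lambda_i=0$ whenever $\Phi_i<0$. □

## 7 Final Remarks

For the class (1), the loss described in [17] splits into two parts. The step from weak stationarity to C-stationarity can be recovered by a better termination test, at the cost of one box-constrained solve. Any further closed restriction of the biactive multipliers that retains the M-multipliers leads to a PLS-complete problem for quadratic objectives. In this sense, and assuming CLS ≠ PLS, the guarantee proved in [17] for the method of Scholtes cannot be strengthened by any other relaxation or test.

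These results have definite limits. They concern the worst case, nonconvex objectives, and exponentially small tolerances for the box variables. They compare MPECs with ordinary NLPs and do not assert that either can be solved in polynomial time. The upper bounds are proved for (1) only, and we have not classified conditions that couple the multipliers of several pairs.

Finally, Corollary 5.5 uses only what the termination test of a solver certifies. A solver that also promises descent from a given starting point, or second-order conditions, is not covered by it. Theorem 5.3 still applies to the points that such a solver produces. Any method that guarantees a strengthening of C-stationarity in the sense of that theorem solves a PLS-hard problem, even if there are only two branches.
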